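\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PF}{\texttt{ProbeFilter}}
\newcommand{\LF}{\texttt{LineFilter}}
\newcommand{\KF}{\texttt{KernelFilter}}
\newcommand{\Refine}{\texttt{Refine}}
\newcommand{\Tree}{\texttt{Tree}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The Working Space of Online Coresets for Tensor Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online filter reads $n$ vectors in $\R^d$ and decides on arrival which of them to write to a coreset for the $p$-th moment tensor, $p\ge2$. The known filters whose output is polylogarithmic in the condition number $\kappa$ hold at least a $d\times d$ matrix. We study what can be done with less. We give a filter with $\tilde O(d)$ working space that keeps $O(d^{p/2}\kappa^{2p/(p+2)})$ rows at constant accuracy for a fixed query. We then prove that a filter with $S$ bits of working space, where $d\le S\le d^2/\mathrm{polylog}\,\kappa$, must keep $\Omega\big((d^2/S)^{p/2}\kappa^{2p/(p+2)-\delta}\big)$ rows, for any fixed $\delta>0$. So both exponents of our filter are optimal in near-linear space, and the exponent of $\kappa$ stays optimal almost up to quadratic space. Without a bound on $\kappa$, discarding even half of the rows takes $\Omega(d^2/\log^3n)$ words. This shows that the working space of the \LF{} algorithm of Chhaya, Choudhari, Dasgupta and Shit is optimal up to logarithmic factors. The results also apply to $\ell_p$ subspace embeddings.
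\end{abstract}

\section{Introduction}
Many latent variable models are learned by factorizing the moment tensor $\mathcal T=\sum_t a_t^{\otimes p}$ of the rows $a_1,\dots,a_n$ of a data matrix $A\in\R^{n\times d}$ \cite{AGHKT}. When the rows arrive in a stream, one would like to forward only a few of them, suitably weighted, to the factorization routine. Chhaya, Choudhari, Dasgupta and Shit \cite{CCDS} formalized this as follows. For a fixed but unknown $k$-dimensional subspace $Q$, find sparse weights $\omega_t\ge0$ such that, with probability $0.99$, every $x\in Q$ satisfies
\begin{align}
\Big|\sum_t(\omega_t-1)(a_t^Tx)^p\Big|&\le\epsilon\|Ax\|_p^p,\label{eq:contract}\\
\Big|\sum_t(\omega_t-1)|a_t^Tx|^p\Big|&\le\epsilon\|Ax\|_p^p.\label{eq:lp}
\end{align}
Property \eqref{eq:contract}, for integer $p$, preserves tensor contraction. Property \eqref{eq:lp} is an $\ell_p$ subspace embedding.

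The two basic algorithms of \cite{CCDS}, \LF{} and \KF, are \emph{filters}. They fix $\omega_t$ when $a_t$ arrives, pass the row on if $\omega_t>0$, and never read their output. Accordingly, \cite{CCDS} charges working space and coreset size separately. For example, \LF{} writes $\tilde O(n^{1-2/p}d)$ rows while holding only $d^2$ numbers.

We ask how far the working space can be reduced. Lower bounds on the size of a summary do not answer this, because a filter need not be able to answer any query from its own memory. Indeed, sampling by row norms needs no memory at all, at the price of a poor dependence on conditioning. To measure this price, let
\[
\cA(\kappa)=\{A\in\R^{n\times d}:\ \|x\|\le\|Ax\|_p\le\kappa\|x\|\ \text{ for all }x\}.
\]
On this class, norm sampling keeps $O(d^{p/2}\kappa^p)$ rows. Online Lewis weight sampling \cite{WY} keeps $d^{p/2}\,\mathrm{polylog}(n\kappa)$ rows using a $d\times d$ matrix. We show that the correct dependence between these extremes is $\kappa^{2p/(p+2)}$.

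\begin{table}[t]
\caption{Existing work (first four rows) and our results, for constant $k$ and $\epsilon$. The notation $\tilde O$ hides powers of $\log(nd\kappa)$. The last row assumes no bound on $\kappa$.}
\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
Result & Rows kept & Working space\\
\hline\hline
Row norm sampling (cf.\ \cite{FKV}) & $O(d^{p/2}\kappa^p)$ & $O(1)$ words\\\hline
\LF{} \cite{CCDS} & $\tilde O(n^{1-2/p}d)$ & $O(d^2)$ words\\\hline
\KF{} \cite{CCDS}, even $p$ & $\tilde O(d^{p/2})$ & $O(d^p)$ words\\\hline
Online Lewis weights \cite{WY} & $\tilde O(d^{p/2})$ & $O(d^2)$ words\\
\hline\hline
\PF{} (Theorem~\ref{thm:upper}) & $O(d^{p/2}\kappa^{2p/(p+2)})$ & $\tilde O(d)$ bits\\\hline
Any filter (Theorem~\ref{thm:lower}) & $\Omega\big((d^2/S)^{p/2}\kappa^{2p/(p+2)-\delta}\big)$ & $S\in[d,\,d^2/\mathrm{polylog}\,\kappa]$ bits\\\hline
Any filter (Theorem~\ref{thm:bits}) & more than $n/2$ & $o(d^2/\log^3n)$ words\\\hline
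\end{tabular}
\end{center}
\end{table}

\paragraph{Our Contributions:} For every fixed real $p\ge2$ we prove the following.
\begin{itemize}
\item We give an algorithm (\PF) with $\tilde O(d)$ working space and update time. For constant $k$ and $\epsilon$ it keeps $O(d^{p/2}\kappa^{2p/(p+2)})$ rows (Theorem~\ref{thm:upper}). The exponent of $\kappa$ is below $2$ for tensors of every order.
\item We show that any filter with $S$ bits, $d\le S\le d^2/\mathrm{polylog}\,\kappa$, keeps $\Omega\big((d^2/S)^{p/2}\kappa^{2p/(p+2)-\delta}\big)$ rows (Theorem~\ref{thm:lower}). This holds for randomized filters, for a stream fixed in advance, for $k=1$ and for $\epsilon=1/2$.
\item For matrices of $b$-bit integers, with $b$ at least a large multiple of $\log n\log\log n$, we show that discarding half of the rows takes $\Omega(d^2b/\log^3n)$ bits (Theorem~\ref{thm:bits}). The Gram matrix held by \LF{} takes $O(d^2b)$ bits.
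\end{itemize}

Section~\ref{sec:prelim} fixes the model and lists the tools we use, and Section~\ref{sec:related} covers earlier work. Section~\ref{sec:results} presents the algorithm, the hard streams and the theorems. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:app} returns to tensor factorization.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_t$ for the first $t$ rows of $A$, and $P_H$ for the orthogonal projection onto a subspace $H$. The orthogonal complement of $N$ inside $H$ is $H\ominus N$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We assume $n\ge4$.

\textbf{Filter:} A filter with working space $S$ knows $n,d,k,\epsilon$ and the class of inputs. On reading $a_t$ it outputs an irrevocable weight $\omega_t\ge0$, and it \emph{keeps} the row if $\omega_t>0$. It carries $S$ bits from one row to the next and cannot read its output. In the lower bounds the filter also has free access to $t$ and to an unlimited random string, and it may process a row by any measurable rule. Streams with fewer than $n$ rows are padded with zero rows.

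A filter is \emph{valid} on a class of matrices if, for each $A$ in the class and each single $x$, property \eqref{eq:lp} holds with $\epsilon=1/2$ with probability at least $0.99$. We also call it valid if this is true of \eqref{eq:contract} instead. Its \emph{size} is the supremum over the class of the expected number of rows kept.

\textbf{Sensitivity:} The sensitivity \cite{LS} of row $t$ is $s_t=\sup_{Ax\ne0}|a_t^Tx|^p/\|Ax\|_p^p\le1$.

Besides the inequalities of Bernstein and Hoeffding and standard Gaussian concentration, we use the following results.

\begin{theorem}[Gaussian matrices]\label{thm:gauss}
Let $G$ be an $h\times q$ matrix of independent standard Gaussians, and let $t>0$.
\begin{enumerate}
\item[(a)] {\rm\cite{Ver}} $\Pr(\|G\|\ge\sqrt h+\sqrt q+t)\le e^{-t^2/2}$.
\item[(b)] {\rm(Chevet's inequality \cite{Ver})} $\E\max_{\|y\|=1}\|Gy\|_p\le\sqrt q+Ch^{1/p}$.
\item[(c)] {\rm(\cite{CD}; \cite[Proposition A.3]{HMT})} If $h\ge q\ge2$ and $u=h-q+1$, then
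$\Pr(1/\sigma_{\min}(G)\ge t)\le\big(e\sqrt h/(ut)\big)^{u}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Euclidean sections of $\ell_p$ \cite{FLM}]\label{thm:flm}
There is a matrix $R$ with $O(d^{p/2})$ rows such that $\|x\|\le\|Rx\|_p\le2\|x\|$ for all $x\in\R^d$.
\end{theorem}

\section{Related Work}\label{sec:related}
Online row sampling was introduced for $p=2$ by Cohen, Musco and Pachocki \cite{CMP}. They also showed that a logarithmic dependence on conditioning is necessary even with unlimited memory. See \cite{BDM,GKPZZ} for later developments. Woodruff and Yasuda \cite{WY} treated every $p$, and their bounds have none of the powers of $n$ that appear in the online bounds of \cite{CCDS}. They use an online condition number, which on $\cA(\kappa)$ becomes $\mathrm{poly}(nd\kappa)$ after prepending a small multiple of the identity. All these algorithms hold a $d\times d$ matrix or read the rows they have kept.

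The lower bounds for subspace sketches \cite{LWW,Li} and the space-optimal streaming algorithms of \cite{WWXZ} concern the whole summary. Sharan, Gopalan and Wieder \cite{SGW} study the space needed to approximate leverage-type scores. A filter may overestimate scores freely, so its task is easier. We know of no earlier lower bound on the working space of a filter.

The closest techniques come from memory lower bounds in learning and optimization. Dagan, Kur and Shamir \cite{DKS} proved that finding an approximate null vector of a streamed matrix takes quadratic space. Sharan, Sidford and Valiant \cite{SSV} proved a tradeoff between memory, samples and precision for Gaussian regression, which was sharpened in \cite{OAI}. From the regression bounds we take the ideas of paying for a memory state through a high moment and of propagating a bound on local mass along the stream. Lemma~\ref{lem:message} is a version of these ideas for projections of small codimension. Blanchard \cite{Bla} used a hierarchy of random subspaces, refreshed at different rates, to obtain query bounds polynomial in the accuracy for feasibility problems. Our hard stream is hierarchical in the same spirit. The step that is specific to filters combines error reduction with polynomial extrapolation, as in small-error query lower bounds \cite{BCWZ}. It gives a bound beyond what hardness of prediction can give on our streams; see the end of Section~\ref{sec:proofs}.

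Our algorithm also has familiar ingredients. They are the energy argument for online gradient descent \cite{CLW}, the perturbed observations of ensemble Kalman filters \cite{BLE}, Gaussian estimates of leverage scores \cite{SS}, and fixed-point iterations for Lewis weights and John ellipsoids \cite{CP,CCLY}. The new step is Lemma~\ref{lem:sens}, which bounds an $\ell_p$ sensitivity by the variance of a noisy gradient iteration.

\section{Algorithm, Lower Bounds and Guarantees}\label{sec:results}
\subsection{\PF}
Put
\[
m=\kappa^{2p/(p+2)},\qquad \eta=1/m,\qquad \alpha=1-2/p .
\]
In place of a covariance matrix, the filter keeps a few random vectors, which we call \emph{probes}. Each row pushes the probes towards its orthogonal complement, and fresh noise is then added. A row that is nearly orthogonal to all probes will turn out to have small sensitivity.

The function \Refine{} receives a weight $w\in(0,1]$ with each row and returns a better one. Each instance of it owns $r=\lceil C\log n\rceil$ probes $y^1,\dots,y^r$, initially independent $\cN(0,I_d)$. Probes are stored with $C\log(nd\kappa)$ bits per entry. \PF{} chains $J=\lceil (p/2)\ln\log_2n\rceil$ independent instances within one pass.

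\begin{algorithm}[htb]
\caption{\Refine$(a,w)$}
\begin{algorithmic}
\IF{$w^\alpha\|a\|^2\le m$ (the row is \emph{light})}
\STATE $v=w^{\alpha/2}a$; \quad $e=\min\{1,\ \frac2n+\frac2r\sum_{l=1}^r(a^Ty^l)^2\}$
\ELSE
\STATE $v=0$; \quad $e=1$
\ENDIF
\FOR{$l=1,\dots,r$}
\STATE Draw $\xi\sim\cN(0,1)$ and $g\sim\cN(0,I_d)$
\STATE $y^l=y^l-\eta\,(v^Ty^l+\xi)\,v+\sqrt{\eta w}\,g$
\ENDFOR
\STATE Return $w^\alpha e/(16d)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{\PF}
\begin{algorithmic}
\REQUIRE Streaming rows $a_1,\dots,a_n$ of a matrix in $\cA(\kappa)$
\STATE $K=(256p^2d)^{p/2}$; \quad $\rho=Ck\epsilon^{-2}\log(1/\epsilon)$
\FOR{$t=1,\dots,n$}
\STATE $w=1/n$
\STATE For $i=1,\dots,J$ set $w=\Refine_i(a_t,w)$
\STATE $\pi_t=\min\{1,2\rho Kw\}$
\STATE Output $\omega_t=1/\pi_t$ with probability $\pi_t$, and $\omega_t=0$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
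Let $\kappa\ge1$ and $0<\epsilon\le1/2$. \PF{} stores $O(d\log n\log\log n)$ words of $O(\log(nd\kappa))$ bits and uses $O(d\log n\log\log n)$ arithmetic operations per row. On every $A\in\cA(\kappa)$ it keeps
\[
O\big(d^{p/2}\,\kappa^{2p/(p+2)}\cdot k\epsilon^{-2}\log(1/\epsilon)\big)
\]
rows in expectation. For every fixed $k$-dimensional $Q$, with probability at least $0.99$, all $x\in Q$ satisfy \eqref{eq:lp}, and also \eqref{eq:contract} if $p$ is an integer.
\end{theorem}

\subsection{Lower bounds}\label{sec:tree}
\begin{theorem}\label{thm:lower}
For every $\delta>0$ there are $c_\delta,C_\delta>0$, depending only on $p$ and $\delta$, such that the following holds. Let $\kappa\ge C$, $n\ge Cd^{p/2}\kappa^2$ and
$d\le S\le c_\delta d^2/(\log\kappa)^{C_\delta}$.
Every filter with working space $S$ that is valid on $\cA(\kappa)$ has size at least
\[
c_\delta\,(d^2/S)^{p/2}\,\kappa^{2p/(p+2)-\delta}.
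\]
\end{theorem}

Letting $\delta$ tend to zero slowly in Theorem~\ref{thm:lower} and comparing with Theorem~\ref{thm:upper} gives the following.

\begin{corollary}
Let $d\to\infty$, with $\kappa\ge C$ and $Cd^{p/2}\kappa^2\le n\le2^{d^{o(1)}}$. Let $S_0=d^{1+o(1)}$ be the working space of \PF. The least size of a valid filter on $\cA(\kappa)$ with $S\ge S_0$ bits is
\begin{itemize}
\item $\big(d^{p/2}\kappa^{2p/(p+2)}\big)^{1\pm o(1)}$ if $S\le d^{1+o(1)}$;
\item $\kappa^{2p/(p+2)\pm o(1)}$ if $S\le d^{2-\Omega(1)}$ and $\log\kappa/\log d\to\infty$.
\end{itemize}
\end{corollary}

\begin{theorem}\label{thm:bits}
Let $d\le n\le2^{cd}$ and $b\ge C\log n\log\log n$. Suppose that a filter is valid on all $n\times d$ integer matrices with entries bounded by $2^b$ in absolute value, and has size at most $n/2$. Then its working space is at least $c\,d^2b/\log^3n$ bits.
\end{theorem}

Both theorems use the same random stream. It has integer parameters $B\ge2$ and $L,j,q\ge1$, which satisfy
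\begin{equation}\label{eq:params}
2j\text{ divides }q,\qquad qBL\le d/32 .
\end{equation}
It also uses fixed unit vectors $\zeta_1,\dots,\zeta_\nu\in\R^j$, given by Lemma~\ref{lem:design}, which are nearly orthogonal and number $\nu=\Theta(j^{p/2})$. Draw $\theta\sim\cN(0,I_{d-1}/d)$ and run $\Tree_L(\R^{d-1})$.

\begin{algorithm}[htb]
\caption{$\Tree_\ell(H)$, for a subspace $H\subseteq\R^{d-1}$}
\begin{algorithmic}
\IF{$\ell\ge1$}
\STATE Draw a uniform orthogonal decomposition $H=U\oplus N_1\oplus\dots\oplus N_B$ with $\dim N_i=3q$
\STATE For $i=1,\dots,B$ run $\Tree_{\ell-1}(U\oplus N_i)$ with fresh randomness
\ELSE
\STATE Draw uniform isometries $Z_1,\dots,Z_\Gamma:\R^j\to H$ with orthogonal ranges, where $\Gamma=\lfloor d/(4j)\rfloor$
\STATE For $g=1,\dots,\Gamma$ output the \emph{group} of rows $(Z_g\zeta_i,\ \zeta_i^TZ_g^T\theta)\in\R^d$, $i=1,\dots,\nu$
\ENDIF
\end{algorithmic}
\end{algorithm}

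Each level lowers the dimension by $3q(B-1)$. By \eqref{eq:params}, every space $H$ that occurs therefore has dimension at least $d/2$. The stream has
\begin{equation}\label{eq:length}
n_0=B^L\Gamma\nu=\Theta(B^Ld\,j^{p/2-1})
\end{equation}
rows, and all of them are orthogonal to $x_\theta=(-\theta,1)$.

Fix a position in the stream, say row $i$ of group $g$ of some leaf. The \emph{$\tau$-shifted prefix} is the stream up to and including this position, with $Z_g^T\theta$ replaced by $Z_g^T\theta+\tau\zeta_i$ in this one group. Row $l$ of the group then has inner product $\tau\zeta_l^T\zeta_i$ with $x_\theta$. So the last row dominates the query $x_\theta$ and has to be kept. We will show that a filter with little memory must then also keep it when $\tau=0$.

Informally, each level of the tree multiplies the number of rows by $B$. It divides the usable shift by about $B^{1/2}$ and multiplies the norm of the matrix by $B^{1/p}$. This is the source of the exponent $(1/2+1/p)^{-1}=2p/(p+2)$.

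\subsection{$p=2$ case}
Here one instance of \Refine{} suffices, and the sensitivities are the leverage scores. Sampling by overestimates of leverage scores gives a spectral approximation with $\rho=C\epsilon^{-2}\log d$, by the matrix Chernoff bound \cite{Tro}. Hence $O(d\log n)$ words suffice to select online a $(1\pm\epsilon)$ spectral approximation with $O(d\kappa\epsilon^{-2}\log d)$ rows. The corresponding bound for norm sampling has $\kappa^2$ in place of $\kappa$. Theorem~\ref{thm:lower} shows that $d^{1-o(1)}\kappa^{1-\delta}$ rows are necessary in near-linear space.

\section{Proofs}\label{sec:proofs}
\subsection{\PF}
Fix $A\in\cA(\kappa)$. Consider one instance of \Refine{} that receives fixed weights $w_t\in(0,1]$ with $\sum_tw_t\le m$. In exact arithmetic, each probe evolves as
\[
y_1\sim\cN(0,I),\qquad y_{t+1}=y_t-\eta(v_t^Ty_t+\xi_t)v_t+\sqrt{\eta w_t}\,g_t ,
\]
where $\eta\|v_t\|^2\le1$. So $a_t^Ty_t$ is a centered Gaussian. Let $V_t$ be its variance. We first show that $V_t$ bounds the sensitivity.

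\begin{lemma}\label{lem:sens}
For all $t$ and $x$ we have $|a_t^Tx|\le\sqrt{V_t}\,(\|x\|+3p\|A_{t-1}x\|_p)$. Hence $s_t^{2/p}\le16p^2V_t$.
\end{lemma}
\begin{proof}
Put $u_t=a_t$. For $i=t-1,\dots,1$ put $c_i=\eta\,v_i^Tu_{i+1}$ and $u_i=u_{i+1}-c_iv_i$. Then
$u_{i+1}^Ty_{i+1}=u_i^Ty_i-c_i\xi_i+\sqrt{\eta w_i}\,u_{i+1}^Tg_i$. Consequently
\begin{equation}\label{eq:var}
a_t=u_1+\sum_{i<t}c_iv_i,\qquad
V_t=\|u_1\|^2+\sum_{i<t}c_i^2+\eta\sum_{i<t}w_i\|u_{i+1}\|^2 .
\end{equation}
Since $\eta\|v_i\|^2\le1$, we have $\|u_i\|^2\le\|u_{i+1}\|^2-c_i^2/\eta$. Thus $\|u_i\|$ is nondecreasing in $i$, and $\sum_{l\le i}c_l^2\le\eta\|u_{i+1}\|^2$.

Let $T_i=w_i+\dots+w_{t-1}$. By monotonicity, the last term of $V_t$ in \eqref{eq:var} is at least $\eta T_i\|u_{i+1}\|^2$. Therefore
\begin{equation}\label{eq:lag}
\sum_{l\le i}c_l^2\le V_t/T_i .
\end{equation}
Partition the indices $i<t$ into the intervals $I_0=\{i:T_i\le1\}$ and $I_\ell=\{i:2^{\ell-1}<T_i\le2^\ell\}$, $\ell\ge1$. By \eqref{eq:var} for $\ell=0$ and by \eqref{eq:lag} otherwise, $\sum_{i\in I_\ell}c_i^2\le2^{1-\ell}V_t$. Also $\sum_{i\in I_\ell}w_i\le2^\ell$, so H\"older's inequality gives
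\[
\sum_{i\in I_\ell}(v_i^Tx)^2\le\sum_{i\in I_\ell}w_i^\alpha(a_i^Tx)^2\le2^{\ell\alpha}\|A_{t-1}x\|_p^2 .
\]
Applying Cauchy--Schwarz on each interval, we get
\[
|a_t^Tx|\le\sqrt{V_t}\,\|x\|+\sqrt{2V_t}\,\|A_{t-1}x\|_p\sum_{\ell\ge0}2^{-\ell/p}.
\]
The series is at most $2p$, which proves the first claim. The second follows from $\|x\|\le\|Ax\|_p$.
\end{proof}

Next we bound the sum of the variances.

\begin{lemma}\label{lem:sum}
At most $dm$ rows are not light, and $\sum_{t\ \mathrm{light}}w_t^\alpha V_t\le3dm$.
\end{lemma}
\begin{proof}
For a uniform sign vector $\sigma$ we have $\sum_t\|a_t\|^p\le\E\|A\sigma\|_p^p\le d^{p/2}\kappa^p$. Since $\kappa^2=m^{1+2/p}$, H\"older's inequality gives
\[
\sum_tw_t^\alpha\|a_t\|^2\le m^\alpha d\kappa^2=dm^2 .
\]
This proves the first claim. Next,
\[
\E\|y_{t+1}\|^2\le\E\|y_t\|^2-\eta\,\E(v_t^Ty_t)^2+\eta^2\|v_t\|^2+\eta w_td .
\]
Each of the last two terms sums over $t$ to at most $d$, and $\E\|y_1\|^2=d$. Hence $\E\|y_t\|^2\le3d$ for all $t$, and $\sum_t\E(v_t^Ty_t)^2\le3dm$. For a light row, $\E(v_t^Ty_t)^2=w_t^\alpha V_t$.
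\end{proof}

\begin{lemma}\label{lem:stage}
With probability at least $1-1/(1000nJ)$, the outputs $w_t'\in(0,1]$ of the instance satisfy $\sum_tw'_t\le m$ and $w_t'\ge w_t^\alpha(s_t/K)^{2/p}$ for all $t$.
\end{lemma}
\begin{proof}
By the $\chi^2$ tail bound, the exact probes satisfy $\frac2r\sum_l(a_t^Ty_t^l)^2\in[V_t,4V_t]$ for all $t$, except with probability $2ne^{-cr}$.

Now consider rounding. Since $\E\|y_t\|^2\le3d$, Markov's inequality bounds all exact probes by $\mathrm{poly}(nd)$, except with probability $1/(2000nJ)$. Each map $I-\eta v_tv_t^T$ is a contraction, so rounding errors at most add up over the $n$ steps. Also $\|a_t\|\le\kappa$. Hence $C\log(nd\kappa)$ bits per entry avoid overflow and change each of the estimates above by at most $1/n$.

On these events every light row has $\min\{1,V_t\}\le e_t\le4V_t+3/n$. Lemma~\ref{lem:sum} then gives $\sum_tw_t^\alpha e_t\le12dm+3+dm\le16dm$, which is the first claim. Lemma~\ref{lem:sens} and $s_t\le1$ give $e_t\ge s_t^{2/p}/(16p^2)$ for every row, which is the second.
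\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The weights received by an instance are independent of that instance's randomness. So we may apply Lemma~\ref{lem:stage} to the instances in turn, conditioning on the earlier ones. Each instance maps the ratio $z=s_t/(Kw_t)$ to at most $z^\alpha$, and initially $z\le n$. Since $\alpha^J\le1/\log_2n$, with probability $1-1/(1000n)$ the final weights satisfy
\[
s_t\le2Kw_t\quad\text{for all }t,\qquad\sum_tw_t\le m .
\]
The expected number of rows kept is therefore at most $2\rho Km+1$.

Condition on such weights. Let $\epsilon'=c\epsilon$, and take an $\epsilon'$-net of the unit sphere of $(Q,\|A\cdot\|_p)$ with at most $(3/\epsilon')^k$ points. At a net point, the summands in \eqref{eq:contract} and \eqref{eq:lp} are independent and centered. They are bounded by $1/\rho$ and have total variance at most $1/\rho$. By Bernstein's inequality, with probability $0.995$ both errors are at most $\epsilon'$ on the whole net.

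The maximum $D$ of the seminorm $(\sum_t\omega_t|a_t^Tx|^p)^{1/p}$ on the sphere then satisfies $D\le1+\epsilon'+\epsilon'D$, so $D\le2$. By H\"older's inequality both errors are $C$-Lipschitz on the unit ball. They are thus at most $C\epsilon'\le\epsilon$ on the sphere. Finally, the filter stores and updates only its $rJ$ probes.
\end{proof}

\subsection{Lower bounds}
We begin with a condition that forces a row into the coreset, and with the vectors $\zeta_i$.

\begin{lemma}\label{lem:forced}
Suppose that a filter is valid on a class containing $A_{t-1}$ and $A_t$. Suppose also that some $x$ has $a_t^Tx\neq0$ and $\|A_{t-1}x\|_p\le|a_t^Tx|/2$. Then the filter keeps $a_t$ with probability at least $0.98$.
\end{lemma}
\begin{proof}
Run the filter on both inputs with the same random string. The first $t-1$ weights agree, and with probability $0.98$ both runs are correct at $x$. If also $\omega_t=0$, the two weighted sums coincide. Then
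\[
|a_t^Tx|^p\le\tfrac12\big(\|A_{t-1}x\|_p^p+\|A_tx\|_p^p\big)\le\tfrac34|a_t^Tx|^p,
\]
which is impossible.
\end{proof}

\begin{lemma}\label{lem:design}
For every $j\ge1$ there are unit vectors $\zeta_1,\dots,\zeta_\nu\in\R^j$, with $cj^{p/2}\le\nu\le j^{p/2}$, such that
\[
\sum_{l\ne i}|\zeta_l^T\zeta_i|^p\le4^{-p}\ \text{ for all }i,\qquad
\sum_i|\zeta_i^Ty|^p\le C\|y\|^p\ \text{ for all }y .
\]
\end{lemma}
\begin{proof}
For bounded $j$ a single vector suffices. Otherwise normalize the rows of a Gaussian matrix with $\lfloor c'j^{p/2}\rfloor$ rows and $j$ columns. We have $\E|\zeta_l^T\zeta_i|^p\le Cj^{-p/2}$ for $l\neq i$. So for small $c'$ each $i$ violates the first condition with probability at most $1/8$, and with probability $3/4$ at most half of them do.

The row lengths are independent of the directions and have mean at least $\sqrt j/2$. Jensen's inequality and Theorem~\ref{thm:gauss}(b) therefore bound the expected $2\to p$ norm of the normalized matrix by $C$. So the second condition holds with probability $3/4$. Take an outcome in both events and delete the violating vectors.
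\end{proof}

Call a function $f\ge0$ on a Euclidean space \emph{$\lambda$-thin} if
\[
\E_{\theta\sim\cN(z,r^2I)}f(\theta)\le(\lambda/r)^q\qquad\text{for all centers $z$ and all }r>0 .
\]
The next lemma handles one level of the tree. A player who sees all but $3q$ random directions of $\theta$ cannot do very well at selecting, from a short list of thin functions, one that is large at $\theta$.

\begin{lemma}\label{lem:message}
Let $q\ge2$ be even, let $h>3q$, and let $f_1,\dots,f_M$ be $\lambda$-thin functions on $\R^h$. Let $\theta\sim\cN(z,r^2I)$, and let $N$ be an independent uniform subspace of dimension $3q$. If $W\in[M]$ is a function of $(N,P_{N^\perp}\theta)$, then
\[
\E f_W(\theta)\le\Big(3M^{1/q^2}\sqrt{h/q}\;\lambda/r\Big)^q .
\]
\end{lemma}
\begin{proof}
By translating and scaling we may take $z=0$ and $r=1$. Let $u=P_{N^\perp}\theta$. Given $N$, let $g_0,\dots,g_q$ be fresh independent standard Gaussians in $N$. Put $\bar f_w=\E[f_w(u+g_1)\mid N,u]$. Since $W$ is determined by $(N,u)$,
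\begin{equation}\label{eq:holder}
\E f_W(\theta)=\E\bar f_W\le\Big(\sum_w\E\bar f_w^{\,q}\Big)^{1/q},\qquad
\E\bar f_w^{\,q}=\E\prod_{i=1}^qf_w(u+g_i).
\end{equation}

We first remove the dependence between $u$ and $N$. The density of $\cN(0,I_q)$ is pointwise at most $\sqrt{q+1}$ times that of $\cN(0,I_q+\mathbf 1\mathbf 1^T)$. Applying this in each of the $3q$ coordinates of $N$ gives
\begin{equation}\label{eq:decouple}
\E\prod_{i=1}^qf_w(u+g_i)\le(q+1)^{3q/2}\,\E\prod_{i=1}^qf_w(\theta_0+g_i),\qquad\theta_0=u+g_0 .
\end{equation}
Given $(N,g_1,\dots,g_q)$, the vector $\theta_0$ is standard Gaussian in $\R^h$. It is therefore independent of them.

Now condition on $\theta_0,g_1,\dots,g_{i-1}$, but not on $N$. Let $F$ be the span of $g_1,\dots,g_{i-1}$. By rotation invariance, $N\ominus F$ is a uniform subspace of $F^\perp$. So $P_Fg_i$ is standard Gaussian in $F$. Independently, $P_{F^\perp}g_i$ has a uniform direction and an independent length with law $\chi_{3q-i+1}$.

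Let $\sigma^2\sim\mathrm{Beta}\big(\frac{3q-i+1}2,\frac{h-3q}2\big)$. The product of $\sigma$ and an independent $\chi_{h-i+1}$ variable has law $\chi_{3q-i+1}$. Hence $g_i$ has the conditional law of
\[
\sqrt{1-\sigma^2}\,g'+\sigma g'',
\]
where $g'$ and $g''$ are standard Gaussians in $F$ and $\R^h$, independent of each other and of $\sigma$. This is a mixture of isotropic Gaussians, so thinness gives
\[
\E[f_w(\theta_0+g_i)\mid\theta_0,g_1,\dots,g_{i-1}]\le\lambda^q\,\E\sigma^{-q}
=\lambda^q\prod_{l=1}^{q/2}\frac{h-i+1-2l}{3q-i+1-2l}\le\big(\lambda\sqrt{h/q}\big)^q .
\]
Use this for $i=q,\dots,1$ in \eqref{eq:decouple}. Then \eqref{eq:holder} yields
$\E f_W(\theta)\le M^{1/q}(q+1)^{3/2}(\lambda\sqrt{h/q})^q$, and $(q+1)^{3/2}\le3^q$.
\end{proof}

We compare the shift $0$ with shifts in $[\gamma,2\gamma]$ by extrapolation. Let $\varphi_s$ be the density of $\cN(0,s^2)$.

\begin{lemma}\label{lem:mu}
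For $\gamma>0$ and $j\ge1$ there is a signed measure $\mu=\delta_0-\sum_{i=1}^jb_i\delta_{\tau_i}$, with $\tau_i\in[\gamma,2\gamma]$ and $\sum_i|b_i|\le8^j/2$, such that
\[
\|\mu*\varphi_s\|_{L^1}\le\Big(\frac{27\gamma}{s\sqrt j}\Big)^j\qquad\text{for all }s>0 .
\]
\end{lemma}
\begin{proof}
Take $\tau_i=\gamma(1+i/j)$, and let $b_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these nodes. Then $\mu$ annihilates all polynomials of degree less than $j$. Moreover,
\[
|b_i|=\prod_{l\ne i}\frac{j+l}{|l-i|}=\binom{2j}{j}\binom ji\frac{i}{j+i},
\]
so $\sum_i|b_i|\le8^j/2$. Expand $\varphi_s(\cdot-\tau)$ in $\tau$ to order $j-1$. The norm of the $j$-th Hermite polynomial gives $\|\varphi_s^{(j)}\|_{L^1}\le\sqrt{j!}\,s^{-j}$. So for $|\tau|\le2\gamma$ the remainder has $L^1$ norm at most $(2\gamma/s)^j/\sqrt{j!}$. Conclude using $j!\ge(j/e)^j$ and $16\sqrt e<27$.
\end{proof}

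A \emph{tester} is a deterministic algorithm that reads a shifted prefix ending at a fixed position and then accepts or rejects. It knows its position in the stream and carries $S'$ bits between rows. Put
\[
\beta=q/j,\qquad\Lambda=3\cdot2^{S'/q^2}\sqrt{d/q}.
\]
By \eqref{eq:params}, $\beta$ is an even integer.

\begin{lemma}\label{lem:tree}
There is an absolute constant $C_0\ge1$ with the following property. Let $H$ have the dimension of a node at height $\ell$, and fix a position in $\Tree_\ell(H)$ and a tester. For $\theta\in H$, let $F(\theta,\tau)$ be the probability, over the tree, that the tester accepts the $\tau$-shifted prefix. Put $\psi(\theta)=\int F(\theta,\tau)\,d\mu(\tau)$. Then $\psi^\beta$ is $(C_0\Lambda^\ell\gamma/\sqrt j)$-thin on $H$.
\end{lemma}
\begin{proof}
Let $\theta\sim\cN(z,r^2I)$ in $H$. We use induction on $\ell$.

\textbf{Case $\ell=0$.} Let the position be row $i$ of group $g$. By Jensen's inequality it suffices to prove the bound after fixing $Z_1,\dots,Z_{g-1}$ and the component of $\theta$ in their ranges. This fixes the state at the start of group $g$. The remaining component of $\theta$, which we still call $\theta$, is an isotropic Gaussian of scale $r$ in a space of dimension $h\ge d/4\ge8q$. The map $Z=Z_g$ is a uniform isometry into that space.

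The rows of the group are determined by $Z$ and $y=Z^T\theta+\tau\zeta_i$. So the decision is a function $\phi(Z,y)\in\{0,1\}$, and the function to be bounded is
\[
\psi(\theta)=\E_Z\,\tilde\phi(Z,Z^T\theta),\qquad\tilde\phi(Z,y)=\int\phi(Z,y+\tau\zeta_i)\,d\mu(\tau).
\]
With independent copies $Z^1,\dots,Z^\beta$ of $Z$, we have
\[
\E\psi(\theta)^\beta=\E\prod_{l=1}^\beta\tilde\phi\big(Z^l,(Z^l)^T\theta\big).
\]
Condition on the $h\times q$ matrix $X=[Z^1\cdots Z^\beta]$, and put $s=r\sigma_{\min}(X)$. The Gaussian vector $X^T\theta$ has covariance at least $s^2I_q$. So it has the law of $Y+s(\xi^1,\dots,\xi^\beta)$, where the $\xi^l$ are standard Gaussians in $\R^j$, independent of each other and of $Y$. Given $Y$, the expectation of the product factorizes. Integrating first over the component of $\xi^l$ along $\zeta_i$ bounds each factor in absolute value by $\|\mu*\varphi_s\|_{L^1}$. Lemma~\ref{lem:mu} now gives
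\[
\E\psi(\theta)^\beta\le\Big(\frac{27\gamma}{r\sqrt j}\Big)^q\,\E\,\sigma_{\min}(X)^{-q}.
\]
We can realize $Z^l$ as $G_l(G_l^TG_l)^{-1/2}$, where $G=[G_1\cdots G_\beta]$ is an $h\times q$ Gaussian matrix. Then $\sigma_{\min}(X)\ge\sigma_{\min}(G)/\|G\|$. Since $h\ge8q$, integrating the tails in Theorem~\ref{thm:gauss}(a) and (c) gives $\E\|G\|^{2q}\le(Ch)^q$ and $\E\sigma_{\min}(G)^{-2q}\le(C/h)^q$, with $C$ absolute. By Cauchy--Schwarz, $\E\sigma_{\min}(X)^{-q}\le C^q$. This proves the case $\ell=0$ and defines $C_0$.

\textbf{Case $\ell\ge1$.} Suppose that the position lies in child $i$. Put $N=N_i$ and $H'=U\oplus N$. Let $\Xi$ consist of $H'$, the spaces $N_l$ with $l\ne i$, and independent random seeds that drive the earlier children. Given $\Xi$, the space $N$ is uniform in $H'$, and $U=H'\ominus N$.

The spaces of the earlier children are all orthogonal to $N$. Hence the state $W$ on entering child $i$ is a function of
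\[
\Xi,\quad P_{H\ominus H'}\theta,\quad N,\quad P_{H'\ominus N}\theta,
\]
and it does not depend on $\tau$. For each state $w$, let $\psi_{w,H'}$ be the function defined as in the lemma for the tester started in state $w$ on $\Tree_{\ell-1}(H')$. It does not depend on $N$, because that subtree is generated from $H'$ and $P_{H'}\theta$ alone. We have $\psi(\theta)=\E_{\Xi,N}\,\psi_{W,H'}(P_{H'}\theta)$, so Jensen's inequality gives
\[
\E\psi(\theta)^\beta\le\E\,\psi_{W,H'}(P_{H'}\theta)^\beta .
\]
Condition on $\Xi$ and $P_{H\ominus H'}\theta$. Then $P_{H'}\theta$ is an isotropic Gaussian of scale $r$ in $H'$, independent of $N$. By induction, the $2^{S'}$ functions $\psi_{w,H'}^\beta$ are $(C_0\Lambda^{\ell-1}\gamma/\sqrt j)$-thin. Lemma~\ref{lem:message} completes the step.
\end{proof}

The extrapolation coefficients are exponentially large in $j$. We can afford this because a filter is correct on \emph{every} input, so that repetition makes its error exponentially small. For a filter with $S$ bits, we set
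\begin{equation}\label{eq:gamma}
S'=40jS,\qquad\Lambda=3\cdot2^{40jS/q^2}\sqrt{d/q},\qquad\gamma=\frac{\sqrt{j/d}}{12\,C_0\Lambda^L}.
\end{equation}

\begin{lemma}\label{lem:amplify}
Consider a randomized algorithm with $S$ bits that reads rows and keeps some of them. Suppose that, on every realization of every shifted prefix with $\|\theta\|\le2$ and $\tau\in[\gamma,2\gamma]$, it keeps the last row with probability at least $0.98$. Then for each $1\le n'\le n_0$ there is a realization of the unshifted stream, with $\|\theta\|\le2$, on which it keeps more than $n'/2$ of the first $n'$ rows in expectation.
\end{lemma}
\begin{proof}
Fix a position. Run $40j$ independent copies of the algorithm, and accept if at most three quarters of them keep the row at this position. Let $F(\tau)$ be the acceptance probability on the $\tau$-shifted prefix, over $\theta$, the tree and the random strings.

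Once the random strings are fixed, this is a tester with $S'$ bits. Lemma~\ref{lem:tree} with $r=d^{-1/2}$ and the inequality $|\E\psi|\le(\E\psi^\beta)^{1/\beta}$ give
\[
\Big|\int F\,d\mu\Big|\le\big(C_0\Lambda^L\gamma\sqrt{d/j}\big)^j\le\frac1{12}.
\]
We have $\Pr(\|\theta\|>2)\le e^{-d/2}$. For $\tau\in[\gamma,2\gamma]$, Hoeffding's inequality therefore gives
\[
F(\tau)\le e^{-80j(0.23)^2}+e^{-d/2}\le2e^{-4j}.
\]
It follows that $F(0)\le\frac1{12}+(8e^{-4})^j<\frac14$.

So on the unshifted stream, with probability above $3/4$, more than three quarters of the copies keep the row. The probability that a single copy keeps the row and $\|\theta\|\le2$ is thus at least $9/16-e^{-d/2}>1/2$. Sum over the first $n'$ positions and choose the best realization.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Feed the filter the matrix $R$ of Theorem~\ref{thm:flm}, followed by the tree stream multiplied by $20/\gamma$. Assume that $\|\theta\|\le2$.

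\textbf{Conditioning.} For a unit vector $x=(x',x_d)$, the unscaled rows of one leaf contribute
\[
\sum_{g}\sum_i\big|\zeta_i^TZ_g^T(x'+x_d\theta)\big|^p\le C\sum_g\|Z_g^T(x'+x_d\theta)\|^p\le C\|x'+x_d\theta\|^p\le C
\]
to the $p$-th power of the norm. A shift by $\tau\le2\gamma\le1$ changes the norm by at most $C$. The block $R$ gives the lower bound $\|x\|$. Hence every prefix that contains $R$, shifted or not, lies in $\cA(\kappa)$ provided that
\begin{equation}\label{eq:kappa}
\kappa\ge C_1\sqrt{d/j}\;B^{L/p}\Lambda^L
\end{equation}
for a suitable constant $C_1\ge1$.

\textbf{Forced rows.} Take a shifted prefix with $\tau\in[\gamma,2\gamma]$, and put $u=20\tau/\gamma\ge20$. The last row has inner product $u$ with $x_\theta$. By Lemma~\ref{lem:design}, the inner products of the earlier rows in its group have $\ell_p$ norm at most $u/4$. All other tree rows are orthogonal to $x_\theta$, and $\|Rx_\theta\|_p\le2\sqrt5\le u/4$. So Lemma~\ref{lem:forced} verifies the hypothesis of Lemma~\ref{lem:amplify}. Under \eqref{eq:params} and \eqref{eq:kappa}, the size of the filter is therefore at least
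\begin{equation}\label{eq:size}
n_0/2\ge c\,B^Ld\,j^{p/2-1}.
\end{equation}

The size is also at least $cd^{p/2}$, whatever the working space. To see this, apply Lemma~\ref{lem:design} in dimension $d$, and feed the filter $R$ followed by $8\zeta_1,\dots,8\zeta_\nu$. The prefixes that contain $R$ lie in $\cA(C)$. Lemma~\ref{lem:forced} applies to row $8\zeta_i$ with $x=\zeta_i$.

\textbf{Parameters.} We may assume $\delta<1$. Let $C_2=576\cdot2^{320}$, and put
\[
L_0=\lceil2\log_2\kappa\rceil,\qquad B=\lceil(C_2L_0)^{1/\delta}\rceil,\qquad q_0=\frac d{32BL_0},\qquad j=\lfloor q_0^2/S\rfloor .
\]
The upper bound on $S$ ensures that $j\ge1$, and $S\ge d$ ensures that $2j\le q_0$. Let $q$ be the largest multiple of $2j$ that is at most $q_0$, so that $q\ge q_0/2$. Then \eqref{eq:params} holds for every $L\le L_0$. Also $40jS/q^2\le160$, and so
\[
\Lambda^2\le C_2BL_0\le B^{1+\delta}.
\]
Define
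\[
\vartheta=\Big(\frac1p+\frac{1+\delta}2\Big)^{-1}\in\Big[\frac{2p}{p+2}-2\delta,\ 2\Big],\qquad
T=\Big(\frac{\kappa}{C_1\sqrt{d/j}}\Big)^{\vartheta}\le\kappa^2 .
\]
If $T\ge B$, take $L=\lfloor\log_BT\rfloor\le L_0$. Then \eqref{eq:kappa} holds, and by \eqref{eq:length} the input has at most $Cd^{p/2}\kappa^2\le n$ rows. By \eqref{eq:size} the size is at least $c\,d\,j^{p/2-1}T/B$. If $T<B$, the same bound follows from the bound $cd^{p/2}$. Since $\vartheta\le2$ and $j\ge q_0^2/(2S)$, in both cases the size is at least
\[
\frac{c\,j^{p/2}\kappa^\vartheta}{B}\ \ge\ \frac{c}{B^{p+1}L_0^{p}}\Big(\frac{d^2}S\Big)^{p/2}\kappa^{2p/(p+2)-2\delta}.
\]
The factor $B^{p+1}L_0^p$ is polylogarithmic in $\kappa$, hence $O_\delta(\kappa^\delta)$. Replacing $\delta$ by $\delta/3$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Take $B=2$, $j=\nu=1$ and $L=\lceil\log_2n\rceil$. Let $q$ be the largest even integer that is at most $d/(64L)$. Since $n\le2^{cd}$, we have $q\ge\max\{2,d/(128L)\}$. So \eqref{eq:params} holds, and $n_0\ge n$. Suppose that $S<cd^2b/\log^3n$. By \eqref{eq:gamma},
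\[
\log_2(1/\gamma)\le C\big(\log d+L\log L+SL^3/d^2\big)\le b/2 .
\]
Round the entries of the first $n$ tree rows to multiples of $2^{2-b}$, and give them to the filter multiplied by $2^{b-2}$. When $\|\theta\|\le2$, these rows and their shifted versions are admissible integer inputs.

Before the multiplication, rounding changes the vector of inner products with $x_\theta$ by at most $\sqrt{5nd}\,2^{1-b}\le\gamma/3$ in $\ell_2$ norm, and hence in $\ell_p$ norm. In a shifted prefix of length $t$ with $\tau\ge\gamma$, we thus have $\|A_{t-1}x_\theta\|_p\le\gamma/3$ and $|a_t^Tx_\theta|\ge2\gamma/3$. By Lemmas~\ref{lem:forced} and~\ref{lem:amplify}, the size exceeds $n/2$, a contradiction.
\end{proof}

\paragraph{Filtering is harder than predicting.} Write the tree rows as $(z_t,z_t^T\theta)$, where $\|z_t\|=1$. The update $\hat\theta\leftarrow\hat\theta+(z_t^T\theta-z_t^T\hat\theta)z_t$ stores $d-1$ numbers. Started at zero, it has total squared prediction error at most $\|\theta\|^2\le4$. It therefore predicts the last coordinate to within $\gamma/2$ on all but $16/\gamma^2$ rows. With the parameters of Theorem~\ref{thm:lower}, this is $O((d/j)B^{(1+\delta)L})$ rows, whereas a filter must keep $\Omega((d/j)j^{p/2}B^L)$. So the factor $j^{p/2}\approx(d^2/S)^{p/2}$ cannot come from hardness of prediction. It comes from the requirement that the filter be correct also on exponentially rare streams.

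\section{Applications}\label{sec:app}
Let $p$ be an integer, and let $\hat{\mathcal T}=\sum_t\omega_ta_t^{\otimes p}$ be the moment tensor of the coreset. In latent variable modeling, one restricts the moment tensor to the range of a whitening matrix $W\in\R^{d\times k}$ and factorizes the result \cite{AGHKT,CCDS}. Suppose that $W$ is independent of the filter's randomness. Theorem~\ref{thm:upper}, with $Q$ the range of $W$, gives with probability $0.99$
\[
\max_{\|u\|=1}\big|(\hat{\mathcal T}-\mathcal T)(Wu,\dots,Wu)\big|\le\epsilon\max_{\|u\|=1}\|AWu\|_p^p .
\]
This is the form of perturbation bound used by the robust tensor power method \cite{AGHKT}.

For the third moments used in topic models, a device with $\tilde O(d)$ memory can thus provide this guarantee by forwarding $O(d^{3/2}\kappa^{6/5})$ rows, for constant $k$ and $\epsilon$. The bound for norm sampling is $O(d^{3/2}\kappa^3)$. Theorem~\ref{thm:lower} applies already for $k=1$, so neither of the exponents $3/2$ and $6/5$ can be lowered in that space.

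\section{Conclusion}
We determined the exponents of $d$ and $\kappa$ in the size of online coresets built in near-linear working space. We also showed that the exponent of $\kappa$ does not improve until the space is nearly quadratic. In particular, the $d\times d$ matrix held by \LF{} and by online Lewis weight sampling cannot be made substantially smaller.

Some gaps remain. For $S$ well between $d$ and $d^2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $(S/d)^{p/2}\kappa^\delta$, and we do not know whether the extra space lowers the power of $d$. We have not optimized the dependence on $k$ and $\epsilon$. It would also be interesting to remove the factor $\log^3n$ from Theorem~\ref{thm:bits}, and to treat rows that arrive in random order.

\end{document}
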